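# CROSS-LEARNING FOR PERFORMATIVE PREDICTION WHEN OBJECTIVES RESPOND TO THE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In performative prediction with changing objectives, samples collected under one loss are reused to optimize the next. Existing guarantees require the sequence of losses to be fixed in advance. We determine the minimax regret when each loss may be chosen after seeing the data. For models in $[0,1]^D$ and observations in $[0,1]^m$, it is $T^{(d_\star+1)/(d_\star+2)}$ up to logarithmic factors, where
$$d_\star=D+\min\{m,D\}\,(1-2/m)_+ .$$
Data-dependent objectives are thus free for $m\le 2$ and polynomially costly for $m\ge3$, but they never more than double the dimension of the problem. We then show that this cost comes entirely from access to the samples. If the objectives may depend on the deployed models but not on the raw observations, a new zooming algorithm recovers the rate known for fixed sequences of objectives, on any observation space.

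## 1 INTRODUCTION

A deployed model often changes the population on which it is evaluated. Performative prediction (Perdomo et al., 2020) describes this effect by a map $\theta\mapsto\mathcal D(\theta)$ from models to distributions. The map is unknown, so optimizing over $\theta$ requires exploration (Jagadeesan et al., 2022). Hardt and Mendler-Dünner (2025) suggested using contextual bandits to handle changes of objective along the way.

Anonymous (2027) carry out this program. In their model a context $c$ selects a loss $\ell_c$, and hence a risk
$$\mathcal{PR}_c(\theta)=\mathbb E_{Z\sim\mathcal D(\theta)}[\ell_c(Z,\theta)].$$
Since the map is common to all contexts, old samples can be re-evaluated under each new loss. They obtain regret $\tilde O(T^{(d+1)/(d+2)})$, where $d\le D$ is their *cross-context zooming dimension*. The size of the observation space plays no role.

**The problem.** That guarantee assumes oblivious contexts. In practice, objectives are revised by people who have looked at the results: a group is reweighted, or a penalty is added, because of what earlier deployments showed. The new loss then depends on the samples used to evaluate it, and the confidence intervals behind cross-learning are no longer valid. How much of the benefit of cross-learning survives?

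**Our contributions.** We study two versions of this question.

**Problem ACPF** (Adaptive contexts with performative feedback). *A map $\mathcal D$ is fixed and unknown to the learner. In round $t\le T$, a possibly randomized adversary who knows $\mathcal D$ announces a context $c_t$. The learner deploys $\theta_t\in\Theta$ and observes a fresh sample $Z_t\sim\mathcal D(\theta_t)$.*

- *With **open data**, $c_t$ may depend on $(\theta_s,Z_s)_{s<t}$.*
- *With **sealed data**, $c_t$ may depend on $(\theta_s)_{s<t}$ only.*

*The regret is $\mathcal R_T=\sum_{t\le T}\Delta_t(\theta_t)$, where $\Delta_t(\theta)=\mathcal{PR}_{c_t}(\theta)-\inf_{\theta'}\mathcal{PR}_{c_t}(\theta')$.*

Our results are the following.

- With open data, we find the **minimax exponent for every $D$ and $m$** (Theorems 1 and 2). For $m\ge3$, no algorithm achieves the oblivious rate.
- With open data, there is **no curse of dimensionality in the observations**. The regret is $\tilde O(m^{1/(2D+2)}T^{(2D+1)/(2D+2)})$ for all $m$, although estimating a single distribution in Wasserstein distance takes a number of samples exponential in $m$.
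- With sealed data, **adaptivity costs only logarithmic factors** (Theorem 3). The cross-context zooming dimension again bounds the regret.

## 2 BACKGROUND, HYPOTHESES AND RELATED PROBLEMS

We take $\Theta=[0,1]^D$ and, except in Theorem 3, $\mathcal Z=[0,1]^m$, with $D,m\ge1$. Both carry the supremum norm. Our hypotheses are those of Anonymous (2027), with the constants normalized.

**Assumption 1** (Sensitivity). *For all $\theta,\theta'$, $\mathcal W(\mathcal D(\theta),\mathcal D(\theta'))\le\|\theta-\theta'\|$, where $\mathcal W$ is the Wasserstein-1 distance.*

**Assumption 2** (Lipschitz losses). *The contexts index all functions $\ell_c:\mathcal Z\times\Theta\to[0,1]$ that are 1-Lipschitz in each argument. Announcing $c$ reveals $\ell_c$.*

Every $\mathcal{PR}_c$ is then 2-Lipschitz. Rescaling $z$ and $\ell$ extends our upper bounds to any fixed constants and to Euclidean norms.

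**Contextual bandits.** Cross-learning was introduced by Balseiro et al. (2019), and zooming by Kleinberg et al. (2008). The direct way to protect such algorithms from adaptive losses is to use Wasserstein confidence balls, which are valid for all losses at once. Their radius after $n$ samples is about $n^{-1/(m\vee2)}$ (Dudley, 1969), which leads to regret
$$\tilde O\big(T^{1-1/(D+(m\vee2))}\big).\tag{1}$$
Reductions to online regression (Foster and Rakhlin, 2020) also allow adaptive contexts. We know of no earlier work that identifies the optimal rate for Problem ACPF.

**Adaptive data analysis.** The sealed problem is related to answering $k$ adaptive statistical queries from one hidden sample (Dwork et al., 2015). Differential privacy gives accuracy $\beta$ with $\tilde O(\sqrt k/\beta^2)$ samples (Bassily et al., 2016), and lower bounds are due to Hardt and Ullman (2014) and Steinke and Ullman (2015). Gribelyuk et al. (2026) recently reached $\tilde O(\sqrt k/\beta+1/\beta^2)$ by learning weights for the sample. Section 4 uses their reweighting principle. These guarantees require a hidden sample, so they do not apply to open data.

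**Notations.** We write $\ell_t=\ell_{c_t}$, $\mathcal{PR}_t=\mathcal{PR}_{c_t}$ and $Pq=\int q\,dP$. The dyadic cubes of level $i$ have side $2^{-i}$ and partition the unit cube, and $\mathrm{Pa}(B)$ is the parent of $B$. Entropy and mutual information are denoted by $\mathrm H$ and $\mathrm I$. The symbol $\tilde O$ hides constants and powers of $\log T$ that depend only on the dimensions.

## 3 CROSS-LEARNING WITH OPEN DATA

### 3.1 THE ADAPTIVE DIMENSION

**Definition 1** (Adaptive dimension). *Let $d_\star=D+(m\wedge D)(1-2/m)_+$.*

| Observation dimension | $d_\star$ | Consequence |
|---|---|---|
| $m\le2$ | $D$ | The oblivious rate is attainable. |
| $2<m\le D$ | $D+m-2$ | Adaptivity is costly and (1) is optimal. |
| $m>D\vee2$ | $2D-2D/m$ | Adaptivity is costly and (1) is suboptimal. |

The formula comes from a competition between two learning strategies. Suppose there are $K$ distinguishable models and the losses distinguish $R$ regions of $\mathcal Z$. The learner can estimate all $KR$ probabilities, after which no loss can mislead it. Alternatively, it can search the $K$ models anew whenever it is misled, and Assumption 1 lets the adversary force only about $K$ such searches. The effective number of unknowns is therefore $K(R\wedge K)$. Optimizing over the resolution of the losses gives $d_\star$.

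### 3.2 UPPER BOUND ON THE REGRET

**Theorem 1** (Upper bound with open data). *Under Assumptions 1 and 2, for every $T\ge2$ there is a randomized learner such that, for every map and every open-data adversary,*
$$\mathbb E[\mathcal R_T]=\tilde O\big(T^{(d_\star+1)/(d_\star+2)}\big).$$
*There is also a learner with $\mathbb E[\mathcal R_T]=\tilde O\big(m^{1/(2D+2)}T^{(2D+1)/(2D+2)}\big)$, where the hidden factors do not depend on $m$.*

The proof is in Appendix A. It obtains the learner by minimax duality, as in Bubeck et al. (2015), and does not give an efficient algorithm.

*Sketch of proof.* By duality it suffices to analyze posterior sampling under an arbitrary prior on maps and adversaries. Write $\mathcal D(\theta)$ as a sum of increments along the dyadic cubes containing $\theta$. An increment of Wasserstein size $w$ is expensive to estimate. However, its values on the losses actually announced are described to accuracy $r$ by a list of only $\tilde O(w^2/r^2)$ corrections.

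We reveal these lists from the finest level to the coarsest. Once the finer lists are known, all models in a cube of level $i$ carry essentially the same information about level $i$. That level therefore behaves like a bandit with $2^{iD}$ arms. Finally, we treat the coarse part of each loss by uniform convergence, so the information argument pays only for the amplitude of the fine part. □

The proof builds on the information ratio of Russo and Van Roy (2016), whose compressed and chained forms appear in Dong and Van Roy (2018) and Gouverneur et al. (2024). Descriptions by lists of mistakes come from Ben-David et al. (2009) and Hardt and Rothblum (2010).

### 3.3 LOWER BOUND ON THE REGRET

**Theorem 2** (Lower bound with open data). *For all $D,m\ge1$ there are $c,T_0>0$ with the following property. For every $T\ge T_0$ and every learner, there are a map and an open-data adversary satisfying Assumptions 1 and 2 for which*
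$$\mathbb E[\mathcal R_T]\ge c\,T^{(d_\star+1)/(d_\star+2)}.$$
*The losses used do not depend on $\theta$.*

The proof is in Appendix B.

*Sketch of proof.* Each of $K$ cells of $\Theta$ hides a vector of small biases. In each epoch the adversary secretly picks a cell. It announces a random loss correlated with the *residual* of that cell, that is, its bias vector minus the posterior mean given the data. The residual is centered, so the announced loss is uniformly distributed whichever cell was picked. The old samples say nothing about which cell is now best, and the learner must search again. □

**Conclusion.** The cross-context zooming dimension is at most $D$, whereas $d_\star>D$ for $m\ge3$. The guarantee of Anonymous (2027) therefore cannot be extended to open data by any algorithm.

## 4 CROSS-LEARNING WITH SEALED DATA

The adversary of Theorem 2 uses the samples to compute the residual. Hiding them is not obviously enough, since each deployment leaks information about them. We control this leak by accessing the samples only through the following oracle.

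### 4.1 A REUSABLE THRESHOLD ORACLE

The oracle answers whether a function $q:\mathcal Z\to[0,1]$ has mean at most $\tau$. We need only its positive answers to count against its budget, and its samples come from different models. We therefore give a self-contained variant of the reweighting method.

Fix $\beta\in(0,1]$, $\Lambda\ge1$ and $k=2^{p-1}$, with $p\ge1$ an integer. Let $\mathrm{Test}(x)$ return 1 with probability $1/(1+e^{-\Lambda x/\beta})$, and 0 otherwise. Let clip be the projection onto $[0,2]$.

> **Algorithm 1** THRESHOLD ORACLE
>
> **Input:** blocks $S_0,\dots,S_p$ of $n$ samples each.
>
> **Init:** weight functions $w_j\equiv1$ and counter $W=0$. Write $A_j(q)=\frac1n\sum_{z\in S_j}w_j(z)q(z)$.
>
> **On query** $(q,\tau)$:
> 1. For $j=1,\dots,p$ and $s=\pm1$, run $\mathrm{Test}\big(s(A_{j-1}(q)-A_j(q))-4\beta\big)$. At the first test that returns 1, make the *update*
> $$w_{j-1}\leftarrow\mathrm{clip}(w_{j-1}-s\beta q),\qquad w_j\leftarrow\mathrm{clip}(w_j+s\beta q/2),\qquad W\leftarrow W+2^{j-1}.$$
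> Then abort if $W\ge k$, and otherwise restart step 1.
> 2. Once a full pass returns only zeros, answer *yes* if $\mathrm{Test}(\tau-A_0(q))=1$ and *no* otherwise.
>
> The oracle closes after its $k$-th *yes*.

### 4.2 ZOOMING WITH SEALED DATA

Let $\Lambda=\lceil C_D\log T\rceil$ for a large enough constant $C_D$, and let $N_i=\Lambda^64^i$. Let $\mathcal G=\{0,1/T,\dots,1\}^D$.

> **Algorithm 2** SEALED-ZOOMING
>
> **Init:** the only active bin is $\Theta$. While it is active, deploy a fixed model.
>
> **In each later round $t$:** for $\tau=0,\frac1T,\dots,1+\frac1T$ in increasing order, go through all $\theta\in\mathcal G$. Let $B$ be the parent of the active bin containing $\theta$, and let $i$ be the level of $B$. Send $(\ell_t(\cdot,\theta),\ \tau+5\Lambda2^{-i})$ to the oracle of $B$. At the first *yes*, stop and deploy that $\theta$.
>
> **After every deployment:** store $Z_t$, unread, in the active bin containing $\theta_t$. When a bin of level $i$ holds $N_i$ samples, replace it by its $2^D$ children, which start empty. Build its oracle from its stored samples, with $\beta=2^{-i}$, $n=\Lambda^54^i$, and $k$ the least power of two with $k\ge2^DN_{i+1}$.
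>
> If an oracle aborts or a round yields no *yes*, deploy a fixed model from then on.

We use the complexity measure of Anonymous (2027) in covering form, which changes only the multiplier.

**Definition 2** (Cross-context zooming dimension). *The contexts have dimension at most $d\le D$ with multiplier $\kappa\ge1$ if, for all $r\in(0,1]$, the set $\{\theta:\min_{t\le T}\Delta_t(\theta)\le r\}$ is covered by at most $\kappa r^{-d}$ cubes of side $r$.*

**Theorem 3** (Upper bound with sealed data). *Let $\mathcal Z$ be any complete separable metric space, and let Assumptions 1 and 2 hold. Suppose a sealed-data adversary produces contexts that almost surely satisfy Definition 2. Then Algorithm 2 has*
$$\mathbb E[\mathcal R_T]=\tilde O\big(\kappa^{1/(d+2)}T^{(d+1)/(d+2)}\big).$$
*The hidden factors do not depend on $\mathcal Z$.*

The proof is in Appendix C. The algorithm does not need to know $d$ or $\kappa$, and for fixed $D$ it uses $\mathrm{poly}(T)$ operations and loss evaluations. The choice $d=D$ is always admissible, and the resulting exponent is optimal even for a single fixed loss.

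*Sketch of proof.* A bin holding $N$ samples may be queried in every round. However, each *yes* adds a sample to one of its children, so it says *yes* only $O(N)$ times. With this budget the oracle has error $\tilde O(N^{-1/2}+\sqrt N/N)$, which is the width of an ordinary confidence interval. The usual zooming argument then applies. □

### 4.3 APPLICATION TO DYNAMIC PRICING

In the pricing example of Anonymous (2027), the model is a price and the observation is a sale indicator, so $D=m=1$. The rate $\tilde O(T^{2/3})$ persists when costs respond to past sales.

Now suppose that each transaction records $m\ge3$ quantities, and that the objective can be any Lipschitz function of this record and the price. Over this class, open records give minimax exponent $(3m-2)/(4m-2)$, while sealed records give $2/3$. For $m=10$ these are about $0.74$ and $0.67$, and (1) gives about $0.91$.

## 5 CONCLUSION

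When objectives respond to the data, the worst-case dimension of the problem rises from $D$ to $d_\star<2D$. Keeping the samples from whoever sets the objective removes this increase. We leave open whether the open-data rate can be attained efficiently, and what its instance-dependent form is.

## A PROOF OF THE UPPER BOUND WITH OPEN DATA (THEOREM 1)

Auxiliary notation is local to each of Appendices A–C. The lemmas are proved in Appendix D.

**Rounding.** Fix integers $0\le I\le J$ with $J\ge1$, and put $r=2^{-J}$ and $h=2^{-I}-r$. Let $\mathcal A\subset\Theta$ and $\mathcal X\subset\mathcal Z$ be the centers of the cubes of level $J$, and let $K=|\mathcal A|=r^{-D}$.

The learner deploys models $A_t\in\mathcal A$ and rounds $Z_t$ to the center $X_t$ of its cube. Let $P_a$ be the law of the rounded observation under $\mathcal D(a)$. Then $\mathcal W(P_a,P_{a'})\le\|a-a'\|+r$.

The learner also rounds the loss to $q_{t,a}(x)=r\lfloor\ell_t(x,a)/r\rfloor$. Distances in $\mathcal X$ are multiples of $r$, so $q_{t,a}$ is 1-Lipschitz on $\mathcal X$. Let $A_t^*$ minimize $P_aq_{t,a}$, with ties broken in a fixed order. We have $|P_aq_{t,a}-\mathcal{PR}_t(a)|\le3r/2$, and $\mathcal A$ is an $r/2$-net. Hence
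$$\mathcal R_T\le4rT+\sum_t\rho_t,\qquad\rho_t=P_{A_t}q_{t,A_t}-P_{A_t^*}q_{t,A_t^*}.\tag{2}$$

**Reduction to a prior.** Let $\mathcal F_t$ be generated by $(q_s,A_s,X_s)_{s<t}$ and $q_t$, and let $\mathcal F_{T+1}$ be generated by the whole rounded history. There are finitely many deterministic strategies based on rounded histories, and the regret is bounded. By the minimax theorem, it suffices to bound the Bayesian regret for each finitely supported prior on pairs (map, adversary), using a strategy that may depend on the prior.

Fix such a prior. We draw $A_t$, with fresh randomness, from
$$\pi_t(a)=\mathbb P(A_t^*=a\mid\mathcal F_t).$$
Given $\mathcal F_t$, the action $A_t$ is independent of the map. This strategy is a mixture of the deterministic ones.

**The coarse part of the losses.** For a signed measure $\nu$ on $\mathcal X$, define the seminorm
$$\|\nu\|_{\rm c}=\sum_{i=1}^I2^{1-i}\sum_{C\text{ of level }i}|\nu(C)|.$$
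It is at most 4 on differences of probability measures. Let $N_t(a)$ count the deployments of $a$ before round $t$. Let $\hat P_{t,a}$ be the empirical law of their rounded observations, or any fixed law if $N_t(a)=0$. Put
$$b_t(a)=\frac S{\sqrt{N_t(a)\vee1}},\qquad S=4+2\sum_{i=1}^I2^{i(m/2-1)}+\sqrt{8\log(KT^2)}.$$

**Lemma 1.** *All probability measures $P,P'$ on $\mathcal X$ satisfy $\mathcal W(P,P')\le\|P-P'\|_{\rm c}+h\|P-P'\|_1$. Moreover, the event*
$$\mathcal E=\{\forall t\le T,\ \forall a:\ \|P_a-\hat P_{t,a}\|_{\rm c}\le b_t(a)\}$$
*has probability at least $1-1/T$.*

**A short description of the map.**

**Lemma 2.** *For each $w>0$ there is a rule that turns a finite list of pairs $(q,s)$, with $q$ 1-Lipschitz on $\mathcal X$ and $s=\pm1$, into a linear functional $\hat\nu$, and that has the following property. Let $\nu=P-P'$ with $\mathcal W(P,P')\le w$. Start from the empty list, and append $(q,s)$ only when $s(\nu q-\hat\nu q)>r$. Then the list never has more than $4(w/r)^2\log|\mathcal X|$ entries.*

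Choose a point $a_B\in\mathcal A\cap B$ in every dyadic cube $B\subseteq\Theta$ of level at most $J$, and fix $x_0\in\mathcal X$. Define
$$\nu_\Theta=P_{a_\Theta}-\delta_{x_0},\qquad\nu_B=P_{a_B}-P_{a_{\mathrm{Pa}(B)}}\quad(B\ne\Theta).$$
Two points of $\mathcal A$ in a cube of side $2^{1-i}$ are within $2^{1-i}-r$ of each other. So Lemma 2 applies to a cube of level $i$ with $w=2^{1-i}$. Writing $B_i(a)$ for the cube of level $i$ that contains $a$, we have
$$P_a=\delta_{x_0}+\sum_{i=0}^J\nu_{B_i(a)}.\tag{3}$$

For the analysis only, we keep one list per cube. Once $q_t$ is announced, we append corrections in a fixed order until
$$|\nu_Bq_{t,a}-\hat\nu_Bq_{t,a}|\le r\quad\text{for all }B\text{ and all }a\in\mathcal A.\tag{4}$$
Let $U_i^t$ record the corrections made at level $i$ up to this point, each as a tuple (round, cube, model, sign). Together with $\mathcal F_t$, it determines the current $\hat\nu_B$ for every cube of level $i$. Also, $U_i^t$ is a function of $U_i^{t+1}$.

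The record $U_i^T$ has at most $16\cdot2^{i(D-2)}r^{-2}\log|\mathcal X|$ entries, from an alphabet of size at most $2TK^2$. Therefore
$$\mathrm H(U_i^T)\le L\,2^{i(D-2)}r^{-2},\qquad L=16\log|\mathcal X|\log(2TK^2+1).$$

Put $V_i^t=(U_i^t,\dots,U_J^t)$ and $\gamma_{t,i}=\mathrm I(V_i^t;X_t\mid\mathcal F_t,A_t)$. We have
$$\gamma_{t,i}\le\mathrm H(V_i^t\mid\mathcal F_t)-\mathrm H(V_i^t\mid\mathcal F_{t+1}),$$
and, for $t<T$,
$$\mathrm H(V_i^{t+1}\mid\mathcal F_{t+1})\le\mathrm H(V_i^t\mid\mathcal F_{t+1})+\mathrm H(V_i^{t+1}\mid V_i^t).$$
Summing gives
$$\sum_t\gamma_{t,i}\le\mathrm H(V_i^1)+\sum_{t<T}\mathrm H(V_i^{t+1}\mid V_i^t)=\mathrm H(V_i^T).$$
Since $D\ge1$, it follows that
$$2^{iD}\sum_t\gamma_{t,i}\le L\sum_{l=i}^J2^{2l(D-1)}r^{-2}\le(J+1)LK^2.\tag{5}$$

**The regret of one round.** Fix $t$, and abbreviate $q_a=q_{t,a}$, $A^*=A_t^*$ and $\pi=\pi_t$. Define
$$\mathcal G_i=\sigma(\mathcal F_t,V_i^t)\ \ (0\le i\le J),\qquad\mathcal G_{J+1}=\mathcal F_t,\qquad Q_a^i=\mathbb E[P_a\mid\mathcal G_i].$$
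Given $\mathcal G_i$ and $A_t=a$, the observation $X_t$ has law $Q_a^i$.

Because $A_t$ and $A^*$ have the same law given $\mathcal F_t$,
$$\mathbb E[P_{A_t}q_{A_t}]=\mathbb E[Q^{J+1}_{A_t}q_{A_t}]=\mathbb E[Q^{J+1}_{A^*}q_{A^*}].$$
By (3) and (4), each $P_aq_a$ is within $(J+1)r$ of a $\mathcal G_0$-measurable variable. Hence $|Q_a^0q_a-P_aq_a|\le2(J+1)r$ for all $a$, and
$$\mathbb E\rho_t\le2(J+1)r+\sum_{i=0}^J\mathbb E\big[(Q_{A^*}^{i+1}-Q_{A^*}^i)q_{A^*}\big].\tag{6}$$

Let $a,a'$ lie in the same cube of level $i$. In $(P_a-P_{a'})q_a$, the terms of (3) of level at most $i$ cancel. By (4), this quantity is within $2Jr$ of a $\mathcal G_{i+1}$-measurable variable. Its conditional expectations given $\mathcal G_i$ and given $\mathcal G_{i+1}$ therefore differ by at most $4Jr$. As $q_a$ is 1-Lipschitz,
$$(Q_a^{i+1}-Q_a^i)q_a\le4Jr+\mathcal W(Q_{a'}^{i+1},Q_{a'}^i).\tag{7}$$
The law $\hat P_{t,a'}$ is $\mathcal F_t$-measurable, so Lemma 1 and Jensen's inequality give
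$$\mathcal W(Q_{a'}^{i+1},Q_{a'}^i)\le2b_t(a')+4\mathbb P(\mathcal E^c\mid\mathcal G_i)+4\mathbb P(\mathcal E^c\mid\mathcal G_{i+1})+h\|Q_{a'}^{i+1}-Q_{a'}^i\|_1.\tag{8}$$

Apply (7) and (8) with $a=A^*$, and average over $a'\in B_i(A^*)$ with weights $\pi(a')/\pi(B_i(A^*))$. In expectation, the first three terms of (8) contribute at most $2\mathbb E b_t(A_t)+8/T$.

For the last term, consider the cubes $B$ of level $i$ with $\pi(B)>0$, and put
$$Y_B=\sum_{a'\in B}\frac{\pi(a')}{\pi(B)}\|Q_{a'}^{i+1}-Q_{a'}^i\|_1.$$
The Cauchy–Schwarz inequality gives
$$\big(\mathbb EY_{B_i(A^*)}\big)^2\le\mathbb E\Big[\sum_B\frac{\mathbf 1\{A^*\in B\}}{\pi(B)}\Big]\ \mathbb E\Big[\sum_B\pi(B)Y_B^2\Big].$$
The first factor is at most $2^{iD}$. By the inequalities of Jensen and Pinsker, the second is at most
$$2\,\mathbb E\sum_a\pi(a)\,\mathrm{KL}(Q_a^i\|Q_a^{i+1})=2\,\mathrm I(U_i^t;X_t\mid\mathcal G_{i+1},A_t)\le2\gamma_{t,i}.$$
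Substituting into (6),
$$\mathbb E\rho_t\le(J+1)\Big((4J+2)r+2\mathbb Eb_t(A_t)+\frac8T\Big)+h\sum_{i=0}^J\sqrt{2^{iD+1}\gamma_{t,i}}.$$

**Choice of parameters.** We have $\sum_tb_t(A_t)\le3S\sqrt{KT}$. Summing over $t$, and using (2), (5) and Cauchy–Schwarz,
$$\mathbb E[\mathcal R_T]\le CJ^2\Big(rT+S\sqrt{KT}+hK\sqrt{LT}\Big)\tag{9}$$
for an absolute constant $C$. We now choose $I$, with $J=O(\log T)$.

- If $m\le D\vee2$, take $I=J$. Then $h=0$ and $S\sqrt K=\tilde O(r^{-(D+(m-2)_+)/2})$.
- If $m>D\vee2$, take $I=\lceil JD/m\rceil$. Then $S\sqrt K$ and $hK$ are both $\tilde O(r^{-D+D/m})$.

In both cases (9) is $\tilde O(rT+r^{-d_\star/2}\sqrt T)$. Taking $r\asymp T^{-1/(d_\star+2)}$ proves the first claim.

The second claim is trivial if $m\ge T$. Otherwise take $I=0$. Then $m$ enters (9) only through $\log|\mathcal X|=mJ\log2$, and the bound is $\tilde O(rT+r^{-D}\sqrt{mT})$. Take $r\asymp(m/T)^{1/(2D+2)}$. ∎

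## B PROOF OF THE LOWER BOUND WITH OPEN DATA (THEOREM 2)

For $m=1$ we have $d_\star=D$. Bandits with Bernoulli feedback and 1-Lipschitz mean $f:[0,1]^D\to[0,1]$ have minimax regret $\Omega(T^{(D+1)/(D+2)})$ (Kleinberg et al., 2008; Bubeck et al., 2011). They are the special case $\mathcal D(\theta)=\mathrm{Bernoulli}(f(\theta))$ and $\ell(z,\theta)=z$.

Now let $m\ge2$. We construct a random map and a randomized adversary, so it suffices to consider deterministic learners.

**Parameters.** Let $M$ be a large integer and let $\mu=m\wedge D$. Put
$$K=M^D,\qquad N=\lfloor M^{\mu/m}/2\rfloor,\qquad h=\frac1{2N},\qquad R=\frac{(2N)^m}2,\qquad\eta=\frac NM.$$
Then $R\le K$, $R\asymp M^\mu$, $\eta\le1/2$ and $h\eta=1/(2M)$.

The game has $E=\lfloor R/8\rfloor$ epochs of $n=\lfloor K/(800\eta^2)\rfloor$ rounds each. Their total length is
$$En\asymp M^{\mu+D+2-2\mu/m}=M^{d_\star+2}.$$
Choose $M\asymp T^{1/(d_\star+2)}$ with $En\le T$. In any remaining rounds the loss is constant.

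**The map.** Pair the points of $\{h,2h,\dots,1\}^m$ along the first coordinate. This gives $R$ pairs $(z_j^{+1},z_j^{-1})$. The two points of a pair are at distance $h$, and all distinct points are at distance at least $h$.

Partition $\Theta$ into $K$ cells of side $1/M$. Let $a(\theta)$ be the cell of $\theta$, and let $\psi(\theta)$ be $2M$ times the distance from $\theta$ to the boundary of that cell. Thus $\psi\in[0,1]$, and $\psi=1$ at the centers.

Draw $b\in\{\pm1\}^{K\times R}$ uniformly. Under $\mathcal D(\theta)$, the observation is $z_j^Y$, where $j$ is uniform and $Y\in\{\pm1\}$ has conditional mean $\eta\psi(\theta)b_{a(\theta),j}$.

Each function $\theta\mapsto\psi(\theta)b_{a(\theta),j}$ is $2M$-Lipschitz. Moving mass within pairs gives $\mathcal W(\mathcal D(\theta),\mathcal D(\theta'))\le h\eta M\|\theta-\theta'\|$, so Assumption 1 holds.

**The adversary.** At the start of an epoch, let $\mathcal H$ consist of all earlier deployments and observations, together with the earlier values of the variables $(a^*,v)$ defined below. Let $\bar b=\mathbb E[b\mid\mathcal H]$.

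The adversary draws a cell $a^*$ uniformly and independently of everything so far. It then draws conditionally independent signs $v_1,\dots,v_R$ with
$$\mathbb E[v_j\mid b,a^*,\mathcal H]=\tfrac12(b_{a^*,j}-\bar b_{a^*,j}).$$
Throughout the epoch it announces the loss
$$\ell(z_j^y,\theta)=\tfrac12-\tfrac h2\,yv_j.$$
This function is 1-Lipschitz on the grid. We extend it, by a fixed rule, to a 1-Lipschitz function $\mathcal Z\to[0,1]$. The risk during the epoch is
$$\mathcal{PR}(\theta)=\frac12-\frac{\psi(\theta)\,g_{a(\theta)}}{4M},\qquad g_a=\frac1R\sum_jv_jb_{a,j}.\tag{10}$$

For a fixed value of $\mathcal H$, its likelihood is a product of factors that each involve at most one coordinate of $b$. So the coordinates of $b$ are independent given $\mathcal H$. Since $b-\bar b$ is centered, we obtain:

(∗) *Given $\mathcal H$ and $a^*$, the vector $v$ is uniform on $\{\pm1\}^R$ and independent of the rows $(b_a)_{a\ne a^*}$.*

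**The chosen cell is good.** We bound $\mathrm I(b;\mathcal H)$ by the chain rule. The cells $a^*$, the indices $j$ and the deployments contribute nothing. Each vector $v$ contributes at most $R\log2$. Each sign $Y$ contributes at most $\eta^2$, because a sign with mean $x$ has divergence at most $x^2$ from a uniform sign. Thus
$$\mathrm I(b;\mathcal H)\le ER\log2+En\eta^2\le KR/8.$$
The product form and Pinsker's inequality give $\mathrm I(b;\mathcal H)\ge\frac12\sum_{a,j}\mathbb E\bar b_{a,j}^2$. Therefore, in every epoch,
$$\mathbb Eg_{a^*}=\frac1{2KR}\sum_{a,j}\mathbb E[1-\bar b_{a,j}^2]\ge\frac38.\tag{11}$$

**The other cells are not good.** By (∗) and the sub-Gaussian maximal inequality,
$$\mathbb E\max_{a\ne a^*}|g_a|\le\sqrt{2\log(2K)/R}.\tag{12}$$

**The learner does not find the chosen cell.** We use the change of measure of Auer et al. (2002). Condition on $\mathcal H$, and let $n_a$ be the number of deployments in cell $a$ during the epoch.

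In a reference experiment $\mathbb P_0$, draw $b$ from its posterior and $v$ uniformly and independently, and then run the epoch. In experiment $\mathbb P_a$, first replace row $b_a$ by a row $\tilde b_a$ drawn from the conditional law of $b_a$ given $\mathcal H$, $v$ and $a^*=a$. By (∗), $\mathbb P_a$ reproduces the real epoch conditioned on $a^*=a$.

Draw $\tilde b_a$ in both experiments, and condition also on $(b,v,\tilde b_a)$. The two experiments then differ only in the signs observed in cell $a$. Signs with means $x,x'\in[-\eta,\eta]$ have divergence at most $(x-x')^2/(1-x'^2)\le6\eta^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_an_a\le\mathbb E_0n_a+n\sqrt{3\eta^2\,\mathbb E_0n_a}.$$
Averaging over $a$ and using $\sum_an_a=n$,
$$\mathbb En_{a^*}\le\frac nK+n\sqrt{\frac{3\eta^2n}K}\le\frac nK+\frac n{16}.\tag{13}$$

**Conclusion.** In each round,
$$\psi(\theta_t)g_{a(\theta_t)}\le\mathbf 1\{a(\theta_t)=a^*\}+\max_{a\ne a^*}|g_a|.$$
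Compare the learner with the center of cell $a^*$. By (10)–(13), the expected regret of an epoch is at least
$$\frac n{4M}\Big(\frac38-\frac1K-\frac1{16}-\sqrt{\frac{2\log(2K)}R}\Big)\ge\frac n{16M}$$
for large $M$. The total is at least $En/(16M)\asymp T^{(d_\star+1)/(d_\star+2)}$, and some value of $b$ attains this average. ∎

## C PROOF OF THE UPPER BOUND WITH SEALED DATA (THEOREM 3)

Suppose the samples given to Algorithm 1 are independent, though not necessarily identically distributed. Let $\mu_j$ be the average of the laws of the samples in $S_j$. Call $q$ *balanced* if $|\mu_jq-\mu_{j'}q|\le\beta$ for all $j,j'$.

**Lemma 3.** *Assume $\Lambda\ge p+1$, $n\beta^2\ge200\Lambda^2$ and $n\beta\ge40\Lambda^{3/2}\sqrt k$. Suppose Algorithm 1 receives at most $M$ balanced queries, each determined by the outcomes of the earlier tests. With probability at least $1-42\Lambda(M+k)^2\beta^{-2}e^{-\Lambda}$, it does not abort and all its answers satisfy*
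$$\text{yes}\ \Rightarrow\ \mu_pq\le\tau+(5p+2)\beta,\qquad\text{no}\ \Rightarrow\ \mu_pq\ge\tau-(5p+2)\beta.$$

**All oracles are correct.** Consider a bin of level $i$ at the moment its oracle is built. Its samples have been read by neither the learner nor the adversary. We may therefore regard them as drawn at that moment, independently, from the laws $\mathcal D(\theta_s)$.

Condition on the earlier execution. Also fix the seeds of all later randomness, except this oracle's samples and tests. The queries to this oracle are then determined by its earlier test outcomes.

The bin has diameter $\beta=2^{-i}$. By Assumptions 1 and 2, every query $q=\ell_t(\cdot,\theta)$ sent to it is balanced and satisfies $|\mu_pq-\mathcal{PR}_t(\theta)|\le\beta$. Each *yes* adds a sample to one of its children. After $2^DN_{i+1}\le k$ such answers, all the children have been replaced and the oracle is no longer queried.

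An oracle is built only if $N_i\le T$, and then $k\le2^{D+3}N_i$. For $C_D$ large enough, the following hold.

- We have $p+1\le\Lambda$, so the $N_i=\Lambda n$ samples fill the blocks.
- We have $n\beta^2=\Lambda^5\ge200\Lambda^2$.
- We have $n\beta=\Lambda^52^i\ge40\cdot2^{(D+3)/2}\Lambda^{9/2}2^i\ge40\Lambda^{3/2}\sqrt k$.

There are at most $T$ oracles, and each receives at most $T(T+2)(T+1)^D$ queries. For $C_D$ large enough, the conclusion of Lemma 3 holds for all of them with probability at least $1-1/T$. The complementary event adds at most 1 to the expected regret, so we work on this good event.

**The regret.** Since $5p+3\le5\Lambda$, the answer of an oracle of level $i$ at step $\tau$ of the sweep satisfies
$$\text{yes}\Rightarrow\mathcal{PR}_t(\theta)\le\tau+10\Lambda2^{-i},\qquad\text{no}\Rightarrow\mathcal{PR}_t(\theta)\ge\tau.$$
In particular, every round produces a *yes*. If it comes at step $\tau$, then either $\tau=0$ or every grid point received *no* at step $\tau-1/T$. In both cases $\inf\mathcal{PR}_t\ge\tau-3/T$. Consequently, a deployment in an active bin of level $i$ has
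$$\Delta_t(\theta_t)\le r_i:=26\Lambda2^{-i}.$$
This also holds trivially for $i=0$.

If $r_i\le1$, Definition 2 shows that at most $\kappa(28\Lambda)^D2^{id}$ bins of level $i$ are ever used. If $r_i>1$, the same bound holds because the level has fewer than $(26\Lambda)^D$ bins. Each used bin contributes at most $N_ir_i=26\Lambda^72^i$. So for every $i_0\ge0$,
$$\mathcal R_T\le Tr_{i_0}+26\kappa(28\Lambda)^D\Lambda^7\sum_{i\le i_0}2^{i(d+1)}.$$
The theorem is trivial if $\kappa>T$. Otherwise take $2^{i_0}\asymp(T/\kappa)^{1/(d+2)}$. ∎

## D PROOFS OF AUXILIARY LEMMAS

### D.1 PROOF OF LEMMA 1

Choose a point of $\mathcal X$ in each dyadic cube of level at most $J$, and let $[x]_i$ be the point chosen in the cube of level $i$ that contains $x$. For a 1-Lipschitz $q$, write
$$q(x)=q([x]_0)+\sum_{i=1}^I\big(q([x]_i)-q([x]_{i-1})\big)+\big(q(x)-q([x]_I)\big).$$
The first term is constant. The $i$-th difference is constant on cubes of level $i$ and bounded by $2^{1-i}$. The last term is bounded by $h$. Kantorovich duality gives the first claim.

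For the second claim, fix the map, and generate the successive observations of each $a$ from an i.i.d. sequence drawn in advance. Let $\hat P$ be the empirical law of the first $n$ terms. By Cauchy–Schwarz,
$$\mathbb E\|P_a-\hat P\|_{\rm c}\le\sum_{i=1}^I2^{1-i}\sqrt{2^{im}/n}.$$
Changing one sample changes the seminorm by at most $4/n$. By McDiarmid's inequality, it exceeds its mean by $\sqrt{8\log(KT^2)/n}$ with probability at most $1/(KT^2)$. Take a union bound over $a$ and $1\le n\le T$. The case $N_t(a)=0$ follows from $S\ge4$. ∎

### D.2 PROOF OF LEMMA 2

Put $f_q(x,y)=(q(x)-q(y))/\|x-y\|\in[-1,1]$, with $f_q(x,x)=0$. Let $\Gamma$ be an optimal coupling of $P$ and $P'$. Define a probability measure $\lambda$ on $\mathcal X^2$ by $\lambda(x,y)=\Gamma(x,y)\|x-y\|/w$ off the diagonal, with the remaining mass on the diagonal. Then $\nu q=w\,\lambda f_q$.

Let $\eta=r/w$. Given a list, let $\hat\lambda$ be the probability measure proportional to $\exp(\eta\sum sf_q)$, where the sum runs over the list. Set $\hat\nu q=w\,\hat\lambda f_q$.

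By Hoeffding's lemma, appending $(q,s)$ changes $\mathrm{KL}(\lambda\|\hat\lambda)$ by
$$-\eta s\,\lambda f_q+\log\big(\hat\lambda e^{\eta sf_q}\big)\le-\eta s(\lambda-\hat\lambda)f_q+\eta^2/2\le-\eta^2/2.$$
The divergence starts at no more than $2\log|\mathcal X|$ and stays nonnegative. ∎

### D.3 PROOF OF LEMMA 3

Let $\omega$ be the transcript of test outcomes. It determines all queries and all weight functions. Write $\hat S_j$ for the empirical law of $S_j$.

Say that $\mathrm{Test}(x)$ *errs* if it returns 1 when $x<-\beta$, or 0 when $x>\beta$. There are at most $k$ updates, and so at most $(M+k)(2p+1)$ tests. The probability that some test errs is at most
$$\delta:=2\Lambda(M+k)e^{-\Lambda}.$$

**Step 1: privacy of each block.** This is a sparse-vector estimate in the style of Cohen and Lyu (2023). The pair $(j-1,j)$ is updated at most $k/2^{j-1}$ times, and there are at most $k$ positive answers. So at most $3k2^{-j}$ tests involving $A_j$ return 1. Put
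$$u_0=\frac{2\Lambda}{n\beta},\qquad k_j=3k2^{-j}+16\Lambda,\qquad\varepsilon_j=4u_0\sqrt{\Lambda k_j}.$$
The hypotheses, together with $\sum_{j\le p}2^j\le4k$, give
$$\varepsilon_j\le\frac12,\qquad\sum_{j=0}^p2^j\varepsilon_j^2\le\frac{64\cdot67\,\Lambda^4k}{n^2\beta^2}\le\frac{\beta^2k}8.\tag{14}$$
Since $2^p=2k$, we also have $\varepsilon_p\le\beta/4$.

Fix two datasets that differ in one point of $S_j$. Given the earlier outcomes, consider a test involving $A_j$. Let $y$ be its outcome and $\sigma$ its success probability under the first dataset. Under the second dataset its log-odds are shifted by some $u$ with $|u|\le u_0$. The log-likelihood ratio of the outcome is
$$\xi=-uy+\log\big(1+\sigma(e^u-1)\big).$$
Let $a=\sqrt{\Lambda/(4k_j)}\le1/8$ and $\lambda=a/u_0=2\Lambda/\varepsilon_j\ge1$. We use $1+x\le e^x$, and $e^x-1\le x+x^2$ for $|x|\le1$. Under the first dataset,
$$\mathbb Ee^{\lambda\xi-4a^2y}\le\exp\Big(\sigma\big[\lambda u^2-4a^2+(\lambda u+4a^2)^2\big]\Big)\le1,$$
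because $\lambda u^2\le a^2$ and $|\lambda u+4a^2|\le3a/2$.

Tests not involving $A_j$ have likelihood ratio 1. The product of the variables $e^{\lambda\xi-4a^2y}$ over the remaining tests is a supermartingale, and $\sum y\le k_j$. By Markov's inequality, the total log-likelihood ratio exceeds $\varepsilon_j$ with probability at most $e^{4a^2k_j-\lambda\varepsilon_j}=e^{-\Lambda}$. Hence $\omega$ is $(\varepsilon_j,\delta)$-differentially private with respect to the points of $S_j$.

Now let $f_\omega:\mathcal Z\to[0,F]$ be determined by the transcript. Replace one sample $Z\in S_j$, of law $\nu$, by an independent copy, and call the resulting transcript $\omega'$. Privacy compares $\mathbb Ef_\omega(Z)$ with $\mathbb Ef_{\omega'}(Z)=\mathbb E[\nu f_\omega]$ in both directions. Averaging over the block gives
$$\mathbb E[\hat S_jf_\omega]\le e^{\varepsilon_j}\mathbb E[\mu_jf_\omega]+F\delta,\qquad\mathbb E[\mu_jf_\omega]\le e^{\varepsilon_j}\mathbb E[\hat S_jf_\omega]+F\delta.\tag{15}$$

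**Step 2: the oracle rarely aborts.** Write each change of $w_j$ as $w_j\leftarrow\mathrm{clip}(w_j-g)$, and let $G_j$ be the sum of these functions $g$. Then $|G_j|\le k$. Define $v_j=e^{-\varepsilon_j}$ where $G_j\ge0$, and $v_j=e^{\varepsilon_j}$ elsewhere. Thus $v_j\in[0,2]$ and $|v_j-1|\le2\varepsilon_j$.

At each point $z$, clipping does not increase the distance to $v_j(z)$. Expanding $(w_j-g-v_j)^2$ and telescoping, as in Zinkevich (2003), gives
$$\sum w_jg\le v_jG_j+2\varepsilon_j^2+\tfrac12\sum g^2.\tag{16}$$
Here the sums run over the changes of $w_j$, and $w_j$ denotes the weight just before each change.

Average (16) over $S_j$, multiply by $2^j$, and sum over $j$. Suppose that no test errs. An update of the pair $(j-1,j)$ then contributes:

- $2^{j-1}\beta s(A_{j-1}(q)-A_j(q))\ge3\beta^22^{j-1}$ to the left side;
- at most $\frac34\beta^22^{j-1}$ to the quadratic terms;
- at most $\beta^22^{j-1}$ to $\sum_l2^l\mu_lG_l$, because $q$ is balanced.

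If moreover the oracle aborts, then $W\ge k$, and (14) yields
$$\Phi:=\sum_j2^j\big[\hat S_j(v_jG_j)-\mu_jG_j\big]\ge\tfrac54\beta^2W-\tfrac14\beta^2k\ge\beta^2k.$$

The event $\mathcal B$ that the oracle aborts is determined by $\omega$. Apply the first inequality of (15) to $\mathbf 1_{\mathcal B}(G_j)_+$ and the second to $\mathbf 1_{\mathcal B}(G_j)_-$. This gives
$$\mathbb E[\mathbf 1_{\mathcal B}\Phi]\le2k\delta\sum_j2^j\le8k^2\delta.$$
Since $|\Phi|\le12k^2$ always holds, we get $\beta^2k(\mathbb P(\mathcal B)-\delta)-12k^2\delta\le8k^2\delta$. Therefore $\mathbb P(\mathcal B)\le21k\delta/\beta^2$.

**Step 3: the answers are correct.** An update of the pair $(p-1,p)$ causes an abort, so $w_p\equiv1$ whenever an answer is given. If no test errs, the final pass of step 1 of Algorithm 1 then guarantees $|A_0(q)-\hat S_pq|\le5p\beta$.

Fix the index of a query $(q,\tau)$. Let $\mathcal Y$ be the event that it is answered *yes* although $\mu_pq>\tau+(5p+2)\beta$. This event is determined by $\omega$. On $\mathcal Y$, if no test errs, then $A_0(q)\le\tau+\beta$, and so $\mu_pq-\hat S_pq\ge\beta$. Applying (15) to $\mathbf 1_{\mathcal Y}q$ gives
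$$\beta\,\mathbb P(\mathcal Y)-2\delta\le(e^{\varepsilon_p}-1)\mathbb P(\mathcal Y)+\delta\le\tfrac\beta2\,\mathbb P(\mathcal Y)+\delta.$$
Hence $\mathbb P(\mathcal Y)\le6\delta/\beta$. A wrong *no* is treated in the same way, with the other inequality of (15).

The total failure probability is at most $21k\delta/\beta^2+12M\delta/\beta\le21(M+k)\delta/\beta^2$, which is the stated bound. ∎
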